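# Learning Large Bayesian Networks with the Node-Average Likelihood: The Cost of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node-Average Likelihood (NAL) scores each node of a Bayesian network on the rows in which that node and its parents are observed. For a fixed network and values missing completely at random, it is consistent if its penalty vanishes more slowly than $n^{-1/2}$. It was proposed with large sparse networks in mind, but the existing theory does not say how the penalty and the sample size $n$ must grow with the network.

We determine both up to constant factors. Consider conditional Gaussian networks of bounded degree with $N$ nodes, at most $L$ nodes on any directed path, and faithfulness margin $\gamma$. In the worst case, at any fixed positive rate of missingness, NAL needs a penalty of order $\sqrt{L(L+\log N)/n}$ and a sample of size of order $L(L+\log N)/\gamma^2$. Hence it can need $N^2$ rows where $\log N$ complete rows suffice. On an explicit network we find a sharp threshold for the penalty, below which NAL reverses almost all of a long path whose direction is identifiable. A small change makes NAL score equivalent and removes the dependence on $L$.

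## 1. Background and Notation

A Bayesian network (BN) specifies the law of $X=(X_1,\dots,X_N)$ through a directed acyclic graph (DAG) $G$ and the law of each $X_i$ given its parents $A_i$. We write $F_i=A_i\cup\{i\}$. In a *conditional Gaussian* BN (CGBN), discrete nodes have only discrete parents. Each continuous node follows a Gaussian linear regression on its continuous parents, with separate parameters for each configuration of its discrete parents. We denote by $\mathbb G_k$ the DAGs of this kind with at most $k$ parents per node, by $h(G)$ the number of parameters, and by $G_0$ the true DAG.

Two DAGs are *equivalent* when they have the same skeleton and v-structures [3]. The class of $G_0$ is $[G_0]$, and the arcs common to all its members are *compelled*. An arc $i\to j$ is *covered* if $A_j=F_i$. Reversing it gives an equivalent DAG with the same maximum number of parents [4]. The *depth* of a DAG is the largest number of nodes on a directed path.

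Balov [1] introduced NAL as an inexpensive alternative to the EM algorithm for learning $[G_0]$ from incomplete data. He showed that a penalty $\lambda h(G)$ gives consistency for discrete BNs when $\lambda\to0$ and $\sqrt n\lambda\to\infty$, and that the second condition is necessary in general. Bodewes and Scutari [2] extended this to CGBNs. Both results keep the network fixed. Balov suggested NAL for high-dimensional networks with few parents per node, and left the finite-sample choice of $\lambda$ open.

For complete data, high-dimensional guarantees exist for the PC algorithm [5], penalised likelihood [6] and greedy equivalence search [7]. Loh and Bühlmann [8] allow missing values in linear models whose error variances are known up to a common factor. Ben-David and Sabato [9] score parent sets on separate samples, aiming at a nearly optimal score. To our knowledge, the sample size that NAL needs to recover $[G_0]$ has not been determined.

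We therefore ask whether NAL can learn a sparse network from about $\log N$ rows, and show that the answer depends on the depth. NAL gives slightly different scores to equivalent DAGs. One spurious arc can erase a v-structure and release every arc that it compelled, and the small differences then add up along the released arcs.

Sections 2 and 3 define the scores. Section 4 gives the regularity conditions (4.1), the upper bounds (4.2) and the matching lower bounds (4.3). The theorems are proved in the text and the lemmas in Appendix A.

## 2. Scoring Structures with Complete Data

For a node set $F$, let $z$ range over the configurations of its discrete members. Let $\Sigma_F(z)$ be the covariance of its continuous members given $z$. The largest expected log-likelihood of the saturated conditional Gaussian model for $X_F$ is
$$\ell(F)=\sum_z \mathrm P(z)\Big\{\log \mathrm P(z)-\tfrac12\log\det\big(2\pi e\,\Sigma_F(z)\big)\Big\},\qquad \ell(\varnothing)=0.\tag{1}$$
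The corresponding maximum for node $i$ with parents $A$ is $\ell(i\mid A)=\ell(A\cup\{i\})-\ell(A)$. It is non-decreasing in $A$, because the models are nested. We set $\ell(G)=\sum_i\ell(i\mid A_i)$.

Sums of this form can be written through the *characteristic imset* [10],
$$\mathcal C(G)=\{F:\ i\in F\subseteq F_i\text{ for some }i\}.$$
The node $i$ is unique by acyclicity, and we call it the *centre* of $F$. If $f$ is a set function and $\tilde f(F)=\sum_{E\subseteq F}(-1)^{|F\setminus E|}f(E)$, Möbius inversion gives
$$\sum_i\{f(F_i)-f(A_i)\}=\sum_{F\in\mathcal C(G)}\tilde f(F).\tag{2}$$
Equivalent DAGs have the same $\mathcal C(G)$ [10]. Every sum (2) is therefore *score equivalent*, that is, constant on equivalence classes.

The penalty $h$ has the form (2), with $f(F)=\big(1+2g+\binom g2\big)\prod r_i-1$. Here $g$ counts the continuous members of $F$, and the $r_i\ge2$ are the numbers of levels of the discrete ones. For $F\neq\varnothing$, $\tilde f(F)$ is $\prod(r_i-1)$ times $1,2,1,0$ for $g=0,1,2$ and $g\geq3$ respectively. These weights are non-negative, and at least $1$ on pairs.

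## 3. Scoring Structures with Incomplete Data

We observe $n$ independent rows. Each entry is missing with probability $\beta<1$, independently of everything else. Let $Z_i$ indicate that $X_i$ is observed, and put
$$p=1-\beta,\qquad W_i=Z_i/p,\qquad W_E=\prod_{i\in E}W_i.$$
The average over all $n$ rows is $\mathbb P_n$.

For $F\subseteq E$, let $\hat\ell_E(F)$ be (1) evaluated on the rows in which all of $E$ is observed. The score of [1, 2] is
$$\mathrm{NAL}(G)=\sum_i\big\{\hat\ell_{F_i}(F_i)-\hat\ell_{F_i}(A_i)\big\}.$$
It is not of the form (2), because the estimate of $\ell(A_i)$ depends on the child $i$. This suggests estimating each set from its own rows, which gives what we call the *Set-Average Likelihood*:
$$\mathrm{SAL}(G)=\sum_i\big\{\hat\ell_{F_i}(F_i)-\hat\ell_{A_i}(A_i)\big\}.$$
SAL is decomposable and score equivalent, and it needs no imputation. The two scores coincide when $\beta=0$. We study the exact maximisers of $\mathrm{NAL}-\lambda h$ and $\mathrm{SAL}-\lambda h$ over $\mathbb G_k$.

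## 4. Properties of Node-Average Likelihood in Large Networks

### 4.1. Regularity Conditions

Let $A$ be a parent set of $v$ allowed in $\mathbb G_k$. Let $u\notin A\cup\{v\}$, with $u$ discrete if $v$ is. We say that $(v,A)$ *needs* $u$ if, in $G_0$, the nodes $u$ and $v$

- are adjacent, or
- have a common child in $A$, or
- have a common neighbour outside $A$ that is not a common child.

We consider CGBNs on $N\ge2$ nodes that satisfy the following conditions.

**(R1)** $G_0\in\mathbb G_k$ has depth at most $L$, and each node has at most $d$ neighbours.

**(R2)** For $|F|\le k+1$, every configuration $z$ has $\mathrm P(z)\ge1/K$ and $\Sigma_F(z)\succeq I/K$. Continuous nodes satisfy $\mathrm E\exp(X_i^2/K)\le2$.

**(R3)** If $(v,A)$ needs $u$, then $\ell(v\mid A\cup\{u\})-\ell(v\mid A)\ge\gamma$, where $0<\gamma\le1$.

Condition (R3) is a likelihood version of restricted strong faithfulness [11]. Throughout, $c$ and $C$ are positive constants that depend only on $k,d,K,\beta$ and may change between occurrences.

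### 4.2. Consistency Results

Lemma 1 replaces each estimation error with an average of independent terms.

**Lemma 1.** *Assume (R2). For $F\subseteq E$ and $|E|\le k+1$, there are centred functions $\phi_F(X_F)$ with $\|\phi_F\|_q\le Cq$ for all $q\geq1$, and random variables $\xi_E\geq0$, with these properties.*

1. *$\mathrm E\xi_E^2\le C/n$, and $\mathrm P(\xi_E>s)\le Ce^{-cns^2}$ for $s\le1$.*
2. *If $\xi_E\le c$, then $\hat\ell_E(F)$ is well defined, $|\mathbb P_nW_E\phi_F|\le C\xi_E$, and*
$$|\hat\ell_E(F)-\ell(F)-\mathbb P_nW_E\phi_F|\le C\xi_E^2.$$

*In a Gaussian BN, $\phi_F$ is the centred log-density of $X_F$.*

Next we count the mistakes in a candidate $G\in\mathbb G_k$. Fix a topological order of $G$ with the discrete nodes first. A node $v$ is *deficient* if $(v,A_v)$ needs an earlier node. An arc is *spurious* if it is not in the skeleton of $G_0$. Let $t(G)$ be the number of deficient nodes plus the number of spurious arcs. A node is *sound* if it is not deficient and receives no spurious arc, so at most $t(G)$ nodes are unsound.

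Let $H$ be the skeleton of $G_0$, oriented by the chosen order. A path $u-w-v$ in this skeleton, with $u$ and $v$ non-adjacent, is a *discordant triple* if it is a v-structure in exactly one of $G_0$ and $H$. Lemma 2 shows that each mistake has a bounded effect on $\mathcal C(G)$ and costs at least $\lambda$ in the population.

**Lemma 2.** *Assume (R1)–(R3), and let $t=t(G)$.*

1. *Sound nodes have the same parents in $G$ and $H$, and there are at most $Ct$ discordant triples. In particular, $t=0$ implies $G\in[G_0]$.*
2. *$|\mathcal C(G)\,\triangle\,\mathcal C(G_0)|\le Ct$.*
3. *If $0\le\lambda\le c\gamma$, then $\ell(G)-\lambda h(G)\le\ell(G_0)-\lambda h(G_0)-\lambda t$.*

Since NAL is not score equivalent, we must also find a member of $[G_0]$ that shares most of its parent sets with $G$. Lemma 3 does this, and it is where the depth enters. It is a stability version of Chickering's transformational characterisation [4], which is the case $t=0$.

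**Lemma 3.** *Assume (R1). Let $H$ be an acyclic orientation of the skeleton of $G_0$ with at most $t$ discordant triples. Then there is a DAG $G_1$ with these properties.*

1. *$G_1$ is obtained from $G_0$ by successively reversing covered arcs that disagree with $H$.*
2. *The nodes whose parents differ in $G_1$ and $H$ lie in a union of at most $Ct$ sets, each connected in the skeleton and of size at most $CL$.*

Lemma 4 controls the linear part of $\mathrm{NAL}-\mathrm{SAL}$ on such a set. It needs no mixing assumption on $X$, because the missingness indicators produce the cancellation.

**Lemma 4.** *Assume (R2). Let $I$ be a set of nodes whose parent sets $A_i$ in some DAG have size at most $k$, and put*
$$Y_I=\sum_{i\in I}W_{A_i}(1-W_i)\phi_{A_i}.$$
*Then $\mathrm EY_I=0$ and $\|Y_I\|_4^2\le C|I|$. For every $s>0$, with probability at least $1-2e^{-s}$,*
$$|\mathbb P_nY_I|\le C\big(\sqrt{|I|s/n}+|I|s/n\big).$$

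Theorem 1 gives sufficient penalties for both scores.

**Theorem 1.** *Assume (R1)–(R3). Let $0<\delta<1$ and $x=\log(N/\delta)$. With probability at least $1-\delta$, the following hold for all $\lambda\le c\gamma$.*

1. *If $\lambda\ge C\sqrt{L(L+x)/n}$, every maximiser of $\mathrm{NAL}-\lambda h$ is in $[G_0]$.*
2. *If $\lambda\ge C\sqrt{x/n}$, every maximiser of $\mathrm{SAL}-\lambda h$ is in $[G_0]$.*
3. *If the search is restricted to DAGs compatible with a given topological order of $G_0$, the condition in part 2 also suffices for NAL.*

**Proof (Theorem 1).** Put $\eta=\sqrt{x/n}$. We may assume that $\eta$ is below a small constant, since otherwise no $\lambda$ qualifies. By Lemma 1 and a union bound, with probability at least $1-\delta/2$,
$$\max_{|E|\le k+1}\xi_E\le C\eta.\tag{3}$$
Let $G\notin[G_0]$, so that $t=t(G)\ge1$.

*Part 2.* Apply (2) to $f(F)=\hat\ell_F(F)-\ell(F)$, for which $|\tilde f|\le C\eta$. By Lemma 2, for every $G_1\in[G_0]\cap\mathbb G_k$,
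$$\mathrm{SAL}(G)-\lambda h(G)\le\mathrm{SAL}(G_1)-\lambda h(G_1)-(\lambda-C\eta)t.\tag{4}$$
Hence $G$ is not a maximiser.

*Part 3.* We have $\mathrm{NAL}(G)-\mathrm{SAL}(G)=\sum_iR(i,A_i)$, where
$$R(i,A)=\hat\ell_A(A)-\hat\ell_{A\cup\{i\}}(A)=\mathbb P_nW_A(1-W_i)\phi_A+O(\eta^2)$$
and $|R(i,A)|\le C\eta$. Use the given order, with the discrete nodes moved to the front, to define $H$. Then $H=G_0$, so $G$ and $G_0$ differ in at most $t$ parent sets. Thus (4) holds for NAL with $G_1=G_0$ and a larger $C$.

*Part 1.* Put $\varepsilon=\sqrt{L(L+x)/n}$, which we may assume is at most $1$. A *patch* consists of a subset $I$ of a connected set of the size allowed in Lemma 3, together with the parent sets of its nodes in some acyclic orientation of the skeleton. These parent sets must have size at most $k$.

The degree is bounded, so there are at most $Ne^{CL}$ patches. Apply Lemma 4 with $s=C(L+x)$, and note that $L\eta^2\le\varepsilon^2\le\varepsilon$. Outside a further event of probability $\delta/2$, every patch satisfies
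$$\Big|\sum_{i\in I}R(i,A_i)\Big|\le C\varepsilon.$$

Take $G_1$ from Lemma 3. It lies in $\mathbb G_k$, since neither $G_0$ nor $H$ has an arc from a continuous node to a discrete one. The sound nodes whose parents differ in $G$ and $G_1$ can be partitioned into at most $Ct$ sets, each of which is a patch for both $H$ and $G_1$. Each unsound node contributes $O(\eta)$.

The values of $\mathrm{NAL}-\mathrm{SAL}$ at $G$ and $G_1$ therefore differ by at most $C\varepsilon t$. So (4) holds for NAL with $\varepsilon$ in place of $\eta$, and $G$ is not a maximiser. ∎

For a fixed network satisfying (R1)–(R3), part 1 recovers the sufficient condition of [1, 2]. Part 2 shows that $O(\gamma^{-2}\log N)$ rows suffice for SAL, and so for NAL with complete data. This dependence on $N$ is optimal for any method, by Fano's inequality applied to the networks with a single arc.

### 4.3. Inconsistency Results

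The lower bounds use two Gaussian BNs with standard normal margins.

The *triangle chain* $\mathcal T_J$ starts with a v-structure $u\to v_0\leftarrow u'$, where $X_u$ and $X_{u'}$ are independent and $X_{v_0}=(X_u+X_{u'})/2+N(0,1/2)$. For $j=1,\dots,J$, it has a *cell* with arcs
$$v_{j-1}\to w_j,\qquad v_{j-1}\to v_j,\qquad w_j\to v_j.$$
The correlations of these three pairs are $1/2$, $1/2$ and $3/4$ respectively.

The *path* $\mathcal P_J$ is obtained by marginalising out the $w_j$. Its DAG is the same v-structure followed by $v_0\to\dots\to v_J$. The depths of $\mathcal T_J$ and $\mathcal P_J$ are $2J+2$ and $J+2$. Lemma 5 states that neither network degenerates as it grows.

**Lemma 5.** *There are absolute constants $K_0,\gamma_0>0$ such that $\mathcal T_J$ and $\mathcal P_J$ satisfy (R2) with $K_0$ and (R3) with $\gamma_0$, for all $J$ and $k$.*

Call an oriented cell *forward* if its source is $v_{j-1}$, and *backward* if its source is $v_j$. The DAGs equivalent to $\mathcal T_J$ keep the v-structure and have only forward cells, with each edge $w_j-v_j$ oriented freely. The DAG of $\mathcal P_J$ is alone in its class.

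A *reversed DAG* has the arcs $v_0\to u$, $v_0\to u'$ and $u\to u'$. For $\mathcal P_J$ it has all the arcs $v_j\to v_{j-1}$. For $\mathcal T_J$ all its cells are backward, with each edge $w_j-v_{j-1}$ oriented freely. A reversed DAG lies in $\mathbb G_2$, and its characteristic imset is the true one with $\{u,u'\}$ added. By (2), it has the true value of $\ell$ and one extra parameter.

Let $\psi_{i|A}=\phi_{A\cup\{i\}}-\phi_A$. This equals $(1-\zeta^2)/2$, where $\zeta$ is the standardised residual of $X_i$ given $X_A$. By Lemma 1, the linear part of the NAL error at node $i$ is $\mathbb P_nW_{A\cup\{i\}}\psi_{i|A}$.

Sum these linear parts over $w_j$ and $v_j$, and let $M_j$ be the maximum over the two forward orientations of cell $j$. Define $M_j'$ in the same way from $w_j$, $v_{j-1}$ and the two backward orientations. Lemma 6 shows that the free choice in a backward cell is worth more on average than the free choice in a forward cell.

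**Lemma 6.** *Let $0<\beta<1$ and*
$$\kappa=\sqrt{\frac{\beta}{2\pi p^3}}\left(\sqrt{1-\frac{\beta}{21}}-\sqrt{1-\frac{4\beta}{9}}\right)>0.$$
*As $J,n\to\infty$, uniformly over intervals $I\subseteq\{1,\dots,J\}$,*
$$\sqrt n\sum_{j\in I}(M_j'-M_j)=\kappa|I|+o_P(J).$$

Theorem 2 shows that part 1 of Theorem 1 cannot be improved, even if $\lambda$ is chosen after seeing both the data and the true DAG.

**Theorem 2.** *Let $0<\beta<1$, $k\ge2$, $d\ge4$ and $K\ge K_0$. Suppose that $4\le L\le N$, $\gamma\le c$ and $n\ge C\log N$, and put $\varepsilon=\sqrt{L(L+\log N)/n}$. There is a Gaussian BN satisfying (R1)–(R3) for which the following hold with probability tending to one as $N\to\infty$, uniformly in $L,\gamma,n$.*

1. *For every $\lambda\le c\min(\varepsilon,1)$, no maximiser of $\mathrm{NAL}-\lambda h$ is in $[G_0]$.*
2. *If $n\le cL(L+\log N)/\gamma^2$, the same is true for every $\lambda\ge0$.*

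**Proof (Theorem 2).** We work on the event (3) with $\delta=1/N$. The network contains a separate two-node component with mutual information $\gamma$, and any nodes not used below are isolated. Lemma 5 gives (R2) and (R3), after enlarging $K_0$ if necessary. For part 1, it suffices to find a DAG with one extra parameter whose NAL exceeds that of every member of $[G_0]$ by $c_1\min(\varepsilon,1)$.

*Part 1, when $L>\log N$.* Use one copy of $\mathcal T_J$ with $J=\lfloor L/4\rfloor$. The true and reversed DAGs on this component involve $O(J)$ sets $E$, so the remainders in Lemma 1 total $O_P(J/n)$. The best reversed DAG exceeds the best member of $[G_0]$ in NAL by
$$\sum_{j=1}^J(M_j'-M_j)+O_P\big(n^{-1/2}+J/n\big)=(\kappa+o_P(1))\frac J{\sqrt n}.\tag{5}$$
This is of order $\varepsilon$.

*Part 1, when $L\le\log N$.* Use at least $N/(2\log N)$ independent copies of $\mathcal P_J$, with
$$J=\min\{L-2,\lfloor c_2n/\log N\rfloor\}\ge1$$
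for a small constant $c_2$. Reversing one copy changes NAL by $\mathbb P_nY+O(J\log N/n)$. Here $Y$ is the difference between the sums $\sum_iW_{F_i}\psi_{i|A_i}$ for the two DAGs, and $\mathrm EY=0$.

We need two moment bounds on $Y$. First,
$$W_{F_i}\psi_{i|A_i}=(W_{F_i}\phi_{F_i}-W_{A_i}\phi_{A_i})+W_{A_i}(1-W_i)\phi_{A_i}.$$
By (2), the terms in the first bracket cancel between the two DAGs, except for the contribution of $\{u,u'\}$. Lemma 4 then gives $\mathrm EY^4\le CJ^2$.

Second, expand $Y$ in the orthogonal products of the variables $W_i-1$. The coefficient of $(W_{v_{j-1}}-1)(W_{v_j}-1)$ is $(X_{v_j}^2-X_{v_{j-1}}^2)/2$, whose second moment is $3/4$. Hence $\mathrm EY^2\ge\frac34(\beta/p)^2J$.

A sum $S$ of $s$ independent copies of $Y$ thus has $\mathrm ES^2\geq csJ$ and $\mathrm ES^4\le Cs^2J^2$. Hölder's inequality gives $\mathrm ES_+=\mathrm E|S|/2\ge c\sqrt{sJ}$. The Paley–Zygmund inequality then gives $\mathrm P(S\ge c\sqrt{sJ})\ge c$.

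Split the rows into $m=\lfloor c_3\log N\rfloor$ nearly equal blocks. If $c_3$ is small, all blocks satisfy this bound with probability at least $N^{-1/2}$. On that event, $\mathbb P_nY\ge c\sqrt{J\log N/n}$.

The copies are independent, so this event occurs for some copy with probability tending to one. If $c_2$ is small, the remainder $O(J\log N/n)$ is at most half of this gain. Finally, $\sqrt{J\log N/n}$ is of order $\min(\varepsilon,1)$.

*Part 2.* Deleting the arc of the two-node component from a member of $[G_0]$ saves $\lambda$ in penalty and loses $\gamma+O_P(n^{-1/2})$ in NAL. For small $c$, the hypotheses give $\gamma\le\frac12c_1\min(\varepsilon,1)$. Also $n^{-1/2}=o(\min(\varepsilon,1))$. So deletion improves the score whenever $\lambda\ge c_1\min(\varepsilon,1)$, and reversal improves it for every smaller $\lambda$. ∎

Theorems 1 and 2 show that the worst-case sample size for NAL has order $L(L+\log N)/\gamma^2$. With no restriction on depth, this is $N^2/\gamma^2$.

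The required penalty increases with the network, whereas the penalties $\lambda=N^{-1}n^{-\alpha}$ used in the experiments of [2] decrease with it. For $0<\alpha<1/2$ and $L=N$, Theorem 2 shows that they fail in the worst case until $n$ is of order $N^{4/(1-2\alpha)}$. This is $N^8$ for $\alpha=1/4$.

For the triangle chain, Theorem 3 gives the exact threshold and describes the DAG learned below it.

**Theorem 3.** *Let the true network be $\mathcal T_J$, with $0<\beta<1$ and $k\ge2$. Suppose that $J\to\infty$, $\lambda\to0$ and $\sqrt n\lambda/J\to\tau\in(0,\infty)$. Let $\hat G$ maximise $\mathrm{NAL}-\lambda h$.*

1. *If $\tau>\kappa$, then $\mathrm P(\hat G\in[G_0])\to1$.*
2. *If $\tau<\kappa$, then $\hat G$ reverses all but $o_P(J)$ of the compelled arcs $v_{j-1}\to v_j$.*

**Proof (Theorem 3).** Work on (3) with $\delta=1/N$, so that $\eta=o(J/\sqrt n)$. Let $G\notin[G_0]$ and $t=t(G)\ge1$. Call a cell *regular* if it is forward or backward in $H$, and its nodes are sound and lie in no discordant triple.

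Suppose that $v_j$ lies in no discordant triple and cell $j$ is not backward. Then cell $j+1$ is forward, since otherwise there would be a v-structure at $v_j$. By Lemma 2, the cells therefore split into $O(t)$ irregular cells and $O(t)$ intervals of regular cells with a common direction.

In a regular forward cell, the parents of $w_j$ and $v_j$ lie within the cell. The same holds for $w_j$ and $v_{j-1}$ in a regular backward cell. These pairs of nodes are disjoint and cover all but $O(t)$ nodes. Their linear errors are at most $M_j$ and $M_j'$ respectively. Their remainders total $O_P(J/n)$, and every other node has error $O(\eta)$.

Let $r$ be the number of regular backward cells, and let $S_0$ be the best penalised score in $[G_0]$. Lemmas 2 and 6 give, uniformly in $G$,
$$\frac{\sqrt n}{J}\big\{\mathrm{NAL}(G)-\lambda h(G)-S_0\big\}\le\kappa\frac rJ-t\,(\tau-o_P(1)).$$
If $\tau>\kappa$, the right side is negative for all such $G$ with probability tending to one. If $\tau<\kappa$, then by (5) the left side equals $\kappa-\tau+o_P(1)$ for the best reversed DAG. The maximiser then lies outside $[G_0]$ and has $r/J\ge1-o_P(1)$. ∎

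## 5. Conclusions

For a fixed network, the lack of score equivalence in NAL does not affect consistency. For large networks, it can dominate the sample size. Under (R1)–(R3) and a fixed positive rate of missingness, we showed that:

- NAL needs of order $L(L+\log N)/\gamma^2$ rows in the worst case, however $\lambda$ is tuned.
- A penalty just below the threshold can make NAL reverse almost all of a compelled path.
- $O(\gamma^{-2}\log N)$ rows suffice if the node ordering is known, or if NAL is replaced with SAL.

The upper bounds cover all CGBNs that satisfy the conditions, while the lower bounds are proved with Gaussian networks. All the results concern exact maximisation, so they do not describe heuristics such as tabu search. We do not claim that the factor $\gamma^{-2}$ is optimal among all methods.

## Appendix A. Proofs of Auxiliary Results

**Proof (Lemma 1).** Let $T_F$ list the products of a configuration indicator with a monomial of degree at most two in the continuous members of $F$. Let $m_F=\mathrm ET_F$. By (R2), $T_F$ has bounded dimension and uniformly sub-exponential coordinates.

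Formula (1) has the form $\ell(F)=\Psi(m_F)$. By (R2), the first two derivatives of $\Psi$ are bounded on a ball of radius $c$ around $m_F$. Moreover $\hat\ell_E(F)=\Psi(\hat m)$, where
$$\hat m-m_F=\frac{\mathbb P_nW_E(T_F-m_F)}{\mathbb P_nW_E}.$$
Set $\phi_F=\nabla\Psi(m_F)\cdot(T_F-m_F)$ and
$$\xi_E=|\mathbb P_nW_E-1|+\max_{F\subseteq E}\|\mathbb P_nW_E(T_F-m_F)\|.$$
Part 1 follows from the independence of the rows and Bernstein's inequality. Part 2 follows from Taylor's theorem. In the Gaussian case, differentiating $-\frac12\log\det\Sigma_F$ gives the centred log-density. ∎

**Proof (Lemma 2).** Let $a$ and $b$ count the deficient nodes and the spurious arcs, so that $t=a+b$.

*Part 1.* The parents of a sound node are exactly its earlier neighbours in $G_0$, which are its parents in $H$.

Take a path $u-w-v$ with non-adjacent ends, where $u$ precedes $v$ and $v$ is sound. Then $u\notin A_v$, and the path is a v-structure in $H$ exactly when $w\notin A_v$. If it were discordant in either direction, $(v,A_v)$ would need $u$. So every discordant triple has an unsound end, and there are at most $d^2t$ of them.

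*Part 2.* Let $F\in\mathcal C(G_0)$ have centre $w$, and let $v$ be its last member in the chosen order. Suppose that $v$ is not deficient. If $v=w$, the other members of $F$ are earlier neighbours of $v$, so they lie in $A_v$. If $v\ne w$, then $w\in A_v$, and each remaining member shares the child $w$ with $v$, so it also lies in $A_v$. In both cases $F\in\mathcal C(G)$. Each node belongs to boundedly many sets of $\mathcal C(G_0)$, so
$$|\mathcal C(G_0)\setminus\mathcal C(G)|\le Ca.\tag{6}$$

Conversely, let $F\in\mathcal C(G)$ have a sound centre $w$ that lies in no discordant triple. This excludes at most $Ct$ sets. Let $v$ be the last member of $F$ in a topological order of $G_0$. If $v=w$, it is adjacent in $G_0$ to the rest of $F$. If $v\ne w$, then $w\to v$ in $G_0$, while $u\to w\leftarrow v$ in $H$ for every other $u\in F$. So $u$ and $v$ must be adjacent. In both cases $F\in\mathcal C(G_0)$, with centre $v$.

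*Part 3.* Let $\mathrm{pre}(v)$ be the nodes that precede $v$. The true law is conditional Gaussian, so $\sum_v\ell(v\mid\mathrm{pre}(v))=\ell(\{1,\dots,N\})=\ell(G_0)$. Monotonicity and (R3) give
$$\ell(G_0)-\ell(G)=\sum_v\{\ell(v\mid\mathrm{pre}(v))-\ell(v\mid A_v)\}\ge\gamma a.$$
By (6) and the weights for $h$ in Section 2, $h(G)-h(G_0)\ge b-Ca$. The claim follows for $\lambda\le\gamma/(C+1)$. ∎

**Proof (Lemma 3).** Starting from $G_0$, reverse covered arcs that disagree with $H$ until none remains. Call the result $G_1$, and call its arcs that disagree with $H$ *red*. No red arc is covered in $G_1$. Red arcs were never reversed, so a red directed path has at most $L$ nodes.

The discordant triples are the same for $G_1$ as for $G_0$. Let $B$ be the set of their nodes, and let $U\supseteq B$ be the nodes reachable from $B$ by red directed paths. We use the following fact repeatedly.

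(∗) If a three-node path has a node outside $B$, and its middle node is a collider in exactly one of $G_1$ and $H$, then its ends are adjacent.

*Step 1: red arcs lie near $U$.* Call a node *anchored* if it is in $U$ or has a $G_1$-parent in $U$. If an anchored node is not in $U$, the arc from that parent is not red, so it also belongs to $H$. We claim that the head of every red arc is anchored.

Suppose not, and fix a topological order of $G_1$. Among red arcs $x\to y$ with $y$ unanchored, take $y$ as early as possible and then $x$ as late as possible, as in [4]. Then $x,y\notin U$. The arc is not covered, which leaves two cases.

(a) Some parent $z$ of $x$ is not a parent of $y$. By acyclicity, $z$ and $y$ are non-adjacent, so (∗) forces $z\to x$ to be red. By the choice of $y$, the node $x$ is anchored, and so it has a parent $z'\in U$ in both DAGs. Applying (∗) to $z'-x-y$ shows that $z'$ and $y$ are adjacent.

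(b) Some parent $z\ne x$ of $y$ is not a parent of $x$. Applying (∗) to $z-y-x$ shows that $z$ and $x$ are adjacent, so $x\to z$ in $G_1$. By the choice of $x$, the arc $z\to y$ is not red. Thus $H$ contains $z\to y\to x$, and $x\to z$ is red.

It follows that $z$ is anchored. It is not in $U$, because $y$ is unanchored, so it has a parent $z'\in U$ in both DAGs. Applying (∗) to $z'-z-x$ shows that $z'$ and $x$ are adjacent, with $z'\to x$ in $H$ by acyclicity. Applying (∗) to $z'-x-y$ shows that $z'$ and $y$ are adjacent.

In both cases $z'\in U$ is an ancestor of $y$ in $G_1$ and is adjacent to it. Hence $y$ is anchored, a contradiction. Both ends of every red arc therefore lie within distance two of $U$.

*Step 2: $U$ is covered by small connected sets.* For $s\notin B$, let $U_s$ be the nodes reachable from $s$ by red directed paths that avoid $B$. The set $U$ is covered by the singletons of $B$ and the sets $U_s$ with $s$ adjacent to $B$. These are at most $3(d+1)t$ connected sets. We show that $|U_s|\le dL$.

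List $U_s$ as $y_1,y_2,\dots$ in reverse topological order of $H$. Red arcs increase the index, so $y_1=s$. Define $Q_1=\{s\}$ and, for $i>1$,
$$Q_i=\{y_l:\ l\ge i,\ \text{and } y_j\to y_l\text{ is red for some }j<i\}.$$
Then $y_i\in Q_i$.

Each $Q_i$ is a clique, by induction. Indeed, if $Q_i$ is a clique, every member of $Q_{i+1}$ is adjacent to $y_i$ and is therefore a parent of $y_i$ in $H$. A pair in $Q_{i+1}$ that is not contained in $Q_i$ includes a child of $y_i$ in $G_1$. Since $y_i\notin B$, (∗) makes that pair adjacent.

If $y_j\to y_l$ is red, then $y_l\in Q_i$ for $j<i\le l$. So $y_l$ is adjacent to all of $y_j,\dots,y_{l-1}$, and $l-j\le d$. Every member of $U_s$ is reached from $y_1$ by at most $L-1$ red arcs, which gives $|U_s|\le dL$.

The neighbourhoods of radius two of these sets have the required properties. ∎

**Proof (Lemma 4).** Reveal $X$ first, and then the $Z_i$ in topological order. The summands of $Y_I$ are martingale differences. Burkholder's and Minkowski's inequalities give
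$$\|Y_I\|_4^2\le C\sum_{i\in I}\|\phi_{A_i}\|_4^2\le C|I|.$$
The triangle inequality gives $\|Y_I\|_q\le Cq|I|$. By the Cauchy–Schwarz inequality, for integers $q\ge3$,
$$\mathrm E|Y_I|^q\le\|Y_I\|_4^2\,\|Y_I\|_{2(q-2)}^{q-2}\le\tfrac12\,q!\,vb^{q-2},$$
with $\mathrm EY_I^2\le v\le C|I|$ and $b\le C|I|$. Under these conditions, Bernstein's inequality [12, Theorem 2.10] states that $|\mathbb P_nY_I|\le\sqrt{2vs/n}+bs/n$ with probability at least $1-2e^{-s}$. ∎

**Proof (Lemma 5).** Within a cell, the partial correlation of $w_j$ and $v_j$ given the third node is $2/3$. The other two partial correlations are $1/\sqrt{21}$.

In both networks the moral graph is a chain of cliques joined at single nodes. The precision matrix $\Omega$ is the sum of the inverse clique covariances, minus $1$ on the diagonal at each joining node. Its entries therefore come from a fixed finite list. Off the diagonal they are negative on the skeleton, positive at $\{u,u'\}$, and zero elsewhere. In particular $\|\Omega\|$ is bounded, which gives (R2).

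For (R3), suppose that $(y,A)$ needs $x$. The increase in $\ell$ is $-\frac12\log(1-\rho_{xy|A}^2)$, where $\rho_{xy|A}$ is the partial correlation. If $\{x,y\}=\{u,u'\}$, then $v_0\in A$ and $\rho_{xy|A}=-1/3$.

Otherwise we may assume that $u'\notin\{x,y\}$. If $u'\notin A$, marginalise it out, which replaces the first clique by $\{u,v_0\}$ with correlation $1/2$. Then condition on $A$. The resulting precision matrix is $D-B$, with $D$ diagonal and $B\ge0$ entrywise. It is positive definite, so by the Perron–Frobenius theorem its inverse is the convergent series $\sum_{r\ge0}D^{-1}(BD^{-1})^r$.

All the terms of this series are non-negative, and $x$ and $y$ are joined by a path of at most two edges that avoids $A$. Their conditional covariance is thus bounded below by an absolute constant. Their conditional variances are at most $1$, and (R3) follows. ∎

**Proof (Lemma 6).** Consider a cell with source $s$ and free edge $a-b$. Let $\rho$ be the partial correlation of $a$ and $b$ given $s$. We have $\psi_{a|s}+\psi_{b|as}=\psi_{b|s}+\psi_{a|bs}$. The linear errors of the two orientations therefore differ by $\mathbb P_nD$, where
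$$D=W_s\{W_a(1-W_b)\psi_{a|s}-W_b(1-W_a)\psi_{b|s}\}.$$
The relevant moments are
$$\mathrm EW_a^2=\frac1p,\qquad \mathrm E(1-W_a)^2=-\mathrm E\,W_a(1-W_a)=\frac\beta p,\qquad \mathrm E\psi_{a|s}^2=\frac12,\qquad \mathrm E\psi_{a|s}\psi_{b|s}=\frac{\rho^2}2.$$
They give $\mathrm ED^2=\beta p^{-3}(1-\beta\rho^2)$.

Both errors are centred, so their maximum has mean $\frac12\mathrm E|\mathbb P_nD|$. By the central limit theorem and uniform integrability, $\sqrt n$ times this mean tends to $\sqrt{\mathrm ED^2/(2\pi)}$. Forward cells have $\rho^2=4/9$ and backward cells have $\rho^2=1/21$. Hence the identically distributed variables $V_j=\sqrt n(M_j'-M_j)$ have bounded variance and $\mathrm EV_j\to\kappa$.

For $j'\ge j+2$, the data in cells $j$ and $j'$ depend on each other only through the Gaussian columns of $v_j$ and $v_{j'-1}$. Gebelein's inequality [13, Chapter 10] bounds the correlation between functions of two jointly Gaussian vectors by their largest canonical correlation. Here that correlation is $2^{-(j'-j-1)}$, whatever the value of $n$. So $\mathrm{Var}\sum_{j\in I}V_j\le C|I|$.

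Every interval is a disjoint union of $O(\log J)$ dyadic intervals, and the variances over all dyadic intervals sum to $O(J\log J)$. The Cauchy–Schwarz inequality gives
$$\mathrm E\max_I\Big|\sum_{j\in I}(V_j-\mathrm EV_j)\Big|^2\le CJ\log^2J=o(J^2),$$
which proves the lemma. ∎
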